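# A Lévy inequality for data augmentation, with applications to run length and functional limit theorems

Claude

*Autonomous unpublished manuscript*

## Summary

Let $S_k$ be the partial sums of a function of one component of a stationary two-component Gibbs sampler. The function may take values in any separable Banach space. We prove that

$$\operatorname{pr}\Big(\max_{0\le j<k\le n}\|S_k-S_j\|>6u\Big)\le 16\operatorname{pr}(\|S_n\|>u),$$

without moment, mixing or ergodicity assumptions. This extends Montgomery-Smith's inequality from independent samples to all stationary chains with the interleaving Markov property. For stationary reversible chains with nonnegative autocovariances, an inequality of this form holds for scalar functions but fails for general norms. It fails even for scalars under reversibility alone, for functions of both components, and for the systematic scan with three components. We deduce a bound on the effect of choosing the burn-in and the run length from the output. We also show that, for ergodic interleaving chains, tightness of $S_n/\sqrt n$ implies the functional central limit theorem.

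*Some key words:* Data augmentation; Gibbs sampler; Interleaving Markov property; Invariance principle; Maximal inequality; Reversible Markov chain.

## 1. Introduction

Data augmentation (Tanner & Wong, 1987) samples from a joint distribution $\pi(x,y)$ by drawing alternately from $\pi(x|y)$ and $\pi(y|x)$. From the output $y_0,x_1,y_1,x_2,\ldots$, the mean of a function $t(x)$ is estimated by the empirical estimator $S_n/n$, where

$$S_k=t(x_1)+\cdots+t(x_k),$$

or by the mixture estimator, which averages $E_\pi\{t(x)|y_k\}$.

Liu, Wong & Kong (1994) isolated the feature that governs these estimators: consecutive draws of one component are conditionally independent and identically distributed given the draw between them. They called it the interleaving Markov property. They deduced that, under stationarity, the autocovariances $\sigma_k^2=\operatorname{cov}\{t(x_0),t(x_k)\}$ are nonnegative and decreasing. It follows that no part of a run has a sum with larger variance than the whole. This fact holds however slowly the chain mixes, and it suggests two questions.

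*Comparison of a run with its parts.* Does the whole sum control its parts in distribution, and all of them at once? Put

$$R_n=\max_{0\le j<k\le n}\|S_k-S_j\|.$$

We ask for absolute constants $C_1$ and $C_2$ such that

$$\operatorname{pr}(R_n>C_1u)\le C_2\operatorname{pr}(\|S_n\|>u)\qquad(u\ge0).\tag{1}$$

Such an inequality turns any error bound for a fixed run length into one that survives a data-dependent choice of burn-in and stopping time. We allow a general norm because the object estimated is often a density or a distribution function.

*The role of interleaving.* If (1) holds, is it a consequence of reversibility, of the covariance structure, or of the interleaving property itself? Does it extend to other Gibbs samplers?

For independent symmetric summands, (1) follows from Lévy's inequality. Montgomery-Smith (1993) proved it for independent and identically distributed summands, in the form $\operatorname{pr}(\max_{k\le n}\|S_k\|>30u)\le9\operatorname{pr}(\|S_n\|>u)$. Improvements due to Latała are reported by Hitczenko & Montgomery-Smith (2001). Pruss (1998) treated exchangeable sequences, and there are versions that involve mixing coefficients (Szewczak, 2013).

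For reversible chains the standard tool is the forward and backward martingale decomposition of Lyons & Zheng (1988). It gives maximal inequalities in $L^p$ for $p>1$ (Wu, 1999; Longla, Peligrad & Peligrad, 2012). The closest result to (1) that we know is a tail bound in the latter paper, whose right-hand side involves a truncated first moment of $S_n$ and further $L^1$ remainder terms. Kevei & Mason (2011) pass from fixed-length to maximal bounds for general sequences, but only for bounds of Bernstein form. To our knowledge, (1) has not been proved for data augmentation even with scalar $t$ on a finite space.

We prove (1), with $C_1=6$ and $C_2=16$, in § 3, after some preliminaries in § 2. Section 4 shows that the covariance structure suffices for scalar functions but not for general norms. Section 5 gives limit theorems. The examples of § 6 show that (1) fails under reversibility alone, for functions of both components, and for a systematic scan of three components.

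## 2. Preliminaries

All chains are stationary, are indexed by the integers, and have standard Borel state spaces. Functions are measurable and take values in a separable Banach space $B$ with norm $\|\cdot\|$. We write $F$ for the transition operator of the chain $\{x_k\}$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\pi$ for the inner product and norm of $L^2$ under its stationary law.

**Definition 1.** *A stationary Markov chain $\{x_k\}$ has the interleaving Markov property if $x_0$ and $x_1$ can be realized as conditionally independent and identically distributed given some random variable $y$.*

Such a chain has the law of the $x$-chain of data augmentation for the joint distribution of $(x_0,y)$. The definition therefore describes the same chains as Definition 2 of Liu et al. (1994). By their Lemmas 3·1 and 3·2, $F$ is self-adjoint and $0\le F\le I$. The $y$-chain has the property too, so our results cover the mixture estimator.

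*Note.* Many other samplers are of this kind. Examples are the slice, hit-and-run and Swendsen–Wang samplers (Andersen & Diaconis, 2007). For the random scan Gibbs sampler, take $y$ to be the chosen index together with the components left unchanged. For the lazy version of a reversible chain, take $y$ to be the unordered pair formed by the current and the proposed state.

We shall use interleaving only through the following consequence.

**Definition 2.** *Let $\{D_k\}$ be a stationary sequence in $B$, and define $S_k$ for all integers $k$ by $S_0=0$ and $S_k-S_{k-1}=D_k$. The sequence has the reflection property if there are increasing $\sigma$-fields $\mathcal P_c$ and decreasing $\sigma$-fields $\mathcal F_c$ such that, for every integer $c$:*

(a) *$D_k$ is $\mathcal P_c$-measurable for $k\le c$ and $\mathcal F_c$-measurable for $k>c$;*

(b) *for each $j\ge0$, the conditional law of $S_{c+j}-S_c$ given $\mathcal P_c$ is almost surely equal to the conditional law of $S_c-S_{c-j}$ given $\mathcal F_c$.*

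**Lemma 2·1.** *The reflection property holds for:*

(i) *$D_k=t(x_k)$, if $\{x_k\}$ has the interleaving Markov property;*

(ii) *$D_k=f(x_{k-1},x_k)$, if $\{x_k\}$ is reversible and $f(x,x')=f(x',x)$.*

*Proof.* For (i), realize the chain within the Markov sequence $\ldots,x_c,y_c,x_{c+1},\ldots$ produced by data augmentation. Every adjacent pair has law $\pi$. Hence the sequence, read from $y_c$ in either direction, is generated by alternate draws from $\pi(x|y)$ and $\pi(y|x)$. Let $\mathcal P_c$ be generated by $y_c$ and all earlier terms, and $\mathcal F_c$ by $y_c$ and all later terms. Both conditional laws in (b) are then the law of the sum of $t$ over $j$ iterations started from $y_c$.

For (ii), split the chain at $x_c$ in the same way, and use reversibility and the symmetry of $f$. □

We also use Doob's inequality in the following form. For any event $A$ and any increasing or decreasing finite family of $\sigma$-fields $\mathcal G_c$,

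$$\operatorname{pr}\Big\{\max_c\operatorname{pr}(A|\mathcal G_c)\ge\tfrac12\Big\}\le2\operatorname{pr}(A).\tag{2}$$

## 3. The maximal inequality

### 3·1. *An approximate midpoint identity*

Suppose that the reflection property holds. Fix $n\ge1$ and $u\ge0$, and put $\delta=\operatorname{pr}(\|S_n\|>u)$. Call an integer $a$ a *good start* if

$$\operatorname{pr}(\|S_{a+n}-S_a\|>u\,|\,\mathcal P_c)<\tfrac12\qquad(a\le c\le a+n).$$

Call an integer $b$ a *good end* if

$$\operatorname{pr}(\|S_b-S_{b-n}\|>u\,|\,\mathcal F_c)<\tfrac12\qquad(b-n\le c\le b).$$

Otherwise the start or end is *bad*. By (2) and stationarity, a given integer is a bad start with probability at most $2\delta$, and a bad end with probability at most $2\delta$.

**Lemma 3·1.** *The following statements hold almost surely, for all integers $a$, $b$, $c$ and $r$.*

(i) *If $a$ is a good start, then $\|S_{a+n}-S_a\|\le u$. If $b$ is a good end, then $\|S_b-S_{b-n}\|\le u$.*

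(ii) *If $1\le r\le n$, $c-r$ is a good start and $c+r$ is a good end, then*

$$\|S_{c-r}+S_{c+r}-2S_c\|\le2u.$$

*Proof.* For (i), take $c=a+n$ and $c=b-n$ in the definitions. The conditional probabilities are then indicators.

For (ii), let $Q$ be the common conditional law in Definition 2(b), with $j=n-r$. Since $S_c-S_{c-r}$ is $\mathcal P_c$-measurable and $c-r$ is a good start,

$$Q\{z:\|S_c-S_{c-r}+z\|>u\}<\tfrac12.$$

Since $S_{c+r}-S_c$ is $\mathcal F_c$-measurable and $c+r$ is a good end,

$$Q\{z:\|S_{c+r}-S_c+z\|>u\}<\tfrac12.$$

Some $z$ lies in neither set, and subtraction gives the result. There are only countably many choices of the integers, so the exceptional null sets can be combined. □

In (ii) nothing is required of the midpoint $c$. The lemma can therefore be applied at the random times where the partial sums are extreme.

### 3·2. *The main result*

**Theorem 3·1.** *If a stationary sequence has the reflection property, then for all $n\ge1$ and $u\ge0$,*

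$$\operatorname{pr}(R_n>6u)\le16\operatorname{pr}(\|S_n\|>u).\tag{3}$$

*In particular, (3) holds for the partial sums of any $B$-valued function of a stationary chain with the interleaving Markov property.*

*Proof.* Let $N$ be the number of bad starts in $[-n,n-1]$ plus the number of bad ends in $[1,2n]$. Then $E(N)\le8n\delta$, so that $\operatorname{pr}(N\ge n/2)\le16\delta$. It suffices to show that $R_n\le6u$ on every realization for which $N<n/2$ and the conclusions of Lemma 3·1 hold.

Choose $0\le c<c'\le n$ with $\|S_{c'}-S_c\|=R_n$. For each of the $n$ integers $p$ with $c'-n<p\le c'$, consider its reflections in $c$ and $c'$,

$$q=2c-p,\qquad q'=2c'-p.$$

Note that $|p-c|\le n$ and $0\le c'-p<n$. Say that $p$ is *spoiled* if one of the pairs $\{p,q\}$ and $\{p,q'\}$ consists of two distinct points, of which the lower is a bad start or the upper is a bad end. In a pair of distinct points, the lower lies in $[-n,n-1]$ and the upper in $[1,2n]$. Thus only the bad starts and ends counted by $N$ matter.

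Since $q'\ge p$, a bad start $a$ can spoil only $p=a$ and $p=2c-a$. A bad end $b$ can spoil $p=2c-b$, and in addition only $p=b$ if $b\le c'$, or only $p=2c'-b$ if $b>c'$. Hence at most $2N<n$ values are spoiled. Fix a value $p$ that is not.

By Lemma 3·1(ii), or trivially if the two points of a pair coincide,

$$\|S_p+S_q-2S_c\|\le2u,\qquad\|S_p+S_{q'}-2S_{c'}\|\le2u.$$

Subtraction removes $S_p$ and gives

$$2R_n\le\|S_{q'}-S_q\|+4u.\tag{4}$$

If $q<0$, then $q$ is the lower point of its pair and is a good start. By Lemma 3·1(i), $S_q$ is then within $u$ of $S_{q+n}$. If $q>n$, then $q$ is a good end and $S_q$ is within $u$ of $S_{q-n}$. In every case, therefore, $S_q$ is within $u$ of one of $S_0,\ldots,S_n$. The same is true of $S_{q'}$. Hence $\|S_{q'}-S_q\|\le R_n+2u$, and (4) gives $R_n\le6u$.

The last assertion follows from Lemma 2·1(i). □

Using Doob's inequality in both directions of time goes back to Lyons & Zheng (1988). Here it is applied to indicators, which is why no moments are needed. The doubling in (4) is the device of Hyers (1941) for approximately additive maps, and the choice of an auxiliary point that avoids a few bad values resembles the self-correction of Blum, Luby & Rubinfeld (1993). We do not claim that the constants are best possible.

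*Note.* By monotone convergence, (3) extends to the supremum norm over a countable class of scalar functions, and so to the Kolmogorov distance. It also extends to integrals $\int_0^s t(\xi_v)\,dv$ $(0\le s\le T)$ of a stationary reversible Markov process, when $t$ is locally integrable along its paths. The increments over a grid of mesh $2^{-m}T$ have the reflection property, as in Lemma 2·1(ii), and we let $m\to\infty$.

### 3·3. *Burn-in and run length*

**Corollary 3·1.** *Let $\{x_k\}$ be a stationary chain with the interleaving Markov property.*

(i) *For every nondecreasing function $\phi\ge0$ on $[0,\infty)$, $E\{\phi(R_n)\}\le16E\{\phi(6\|S_n\|)\}$.*

(ii) *Suppose that $t$ has mean $\mu$, and put $\hat\mu_{jk}=(S_k-S_j)/(k-j)$. For arbitrary random integers $0\le J<K\le n$ and any $\epsilon>0$,*

$$\operatorname{pr}\Big(\|\hat\mu_{JK}-\mu\|>\frac{6n\epsilon}{K-J}\Big)\le16\operatorname{pr}(\|\hat\mu_{0n}-\mu\|>\epsilon).$$

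(iii) *For any nonnegative numbers $u_0,u_1,\ldots$,*

$$\operatorname{pr}(\|S_k\|>6u_j\text{ for some }j\ge0,\ 1\le k\le2^j)\le16\sum_{j\ge0}\operatorname{pr}(\|S_{2^j}\|>u_j).$$

*Proof.* For (i), integrate (3) over the level sets of $\phi$. For (ii), apply (3) to $t-\mu$ with $u=n\epsilon$. For (iii), sum (3) over $n=2^j$. □

In (ii), $J$ and $K$ need not be stopping times. A user may inspect a whole stationary run and keep any stretch that contains at least half of it. The cost is at most a factor 12 in the error and a factor 16 in its probability, whatever the rate of mixing.

## 4. Chains with nonnegative autocovariances

A reversible chain has nonnegative autocovariances for all square integrable functions exactly when $F\ge0$. By the spectral theorem, they are then also decreasing and log-convex, as they are for data augmentation. For scalar functions this is enough to give (1).

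**Theorem 4·1.** *If $\{x_k\}$ is stationary and reversible with $F\ge0$, and $t$ is real-valued, then for all $n\ge1$ and $u\ge0$,*

$$\operatorname{pr}(R_n>36u)\le800\operatorname{pr}(|S_n|>u).$$

*Proof.* Put $v=12u$ and $\beta=32\operatorname{pr}(|S_n|>u)$, and let

$$T_k=\sum_{j=1}^k\{t(x_{j-1})+t(x_j)\}.$$

Since $T_n$ is a sum of two variables distributed as $S_n$, we have $\operatorname{pr}(|T_n|>2u)\le2\operatorname{pr}(|S_n|>u)$. Lemma 2·1(ii) and Theorem 3·1 give

$$\operatorname{pr}\Big(\max_{0\le j<k\le n}|T_k-T_j|>v\Big)\le\beta.\tag{5}$$

Moreover,

$$2(S_k-S_j)=T_k-T_j+t(x_k)-t(x_j),\tag{6}$$

so it remains to bound the individual terms $t(x_k)$.

Call step $k$ *large* if $|t(x_{k-1})+t(x_k)|>v$. By (5), any $n$ consecutive steps include a large one with probability at most $\beta$. Define

$$g(x)=1\{t(x)>v/2\}\operatorname{pr}(\text{none of steps }1,\ldots,n\text{ is large}\,|\,x_0=x).$$

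Then $\langle g,Fg\rangle=E\{g(x_0)g(x_1)\}$ is at most the probability that step 1 is large and the next $n$ steps are not. The translates of this event to steps $1,\ldots,n$ are disjoint, so $\langle g,Fg\rangle\le\beta/n$. Let $A=\{x:F^2g(x)>\frac12\}$. Since $0\le F\le I$,

$$\operatorname{pr}(x_0\in A)\le4\langle g,F^4g\rangle\le4\langle g,Fg\rangle\le4\beta/n.$$

Thus $x_0,\ldots,x_n$ visit $A$ with probability at most $8\beta$.

Let $G$ be the event that one of steps $1,\ldots,2n+2$ is large, so that $\operatorname{pr}(G)\le4\beta$. By (2), outside an event of probability at most $8\beta$,

$$\operatorname{pr}(G|x_0,\ldots,x_k)<\tfrac12\qquad(0\le k\le n).\tag{7}$$

Suppose that (7) holds and that $t(x_k)>5v/2$ for some $0\le k\le n$. With conditional probability greater than $\frac12$, none of steps $k+1,\ldots,k+n+2$ is large, and in that case $t(x_{k+2})\ge t(x_k)-2v>v/2$. By the Markov property, $F^2g(x_k)>\frac12$, that is $x_k\in A$.

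The same argument applies to $-t$, with the same event $G$. Therefore $\max_{0\le k\le n}|t(x_k)|\le5v/2$ outside an event of probability at most $24\beta$. By (5) and (6), $R_n\le3v$ outside an event of probability at most $25\beta$. □

For general norms the covariance structure is not enough.

*Example 1.* Lubotzky, Phillips & Sarnak (1988) construct, for arbitrarily large $D$, finite $D$-regular graphs of arbitrarily large girth whose adjacency eigenvalues are all at least $-2\sqrt{D-1}$. Take one of girth at least $2L$, with graph distance $d$ and simple random walk operator $P$. Put $\eta=2/\sqrt D<1$ and $F=\eta I+(1-\eta)P$. This chain is reversible, and $F\ge0$.

Let $t(x)$ be the vector, indexed by the vertices $w$, with entries

$$(-1)^{d(x,w)}\max\{L-d(x,w),0\},$$

and use the maximum norm. Then $\|t(x)\|=L$ for every $x$. If $x$ and $x'$ are adjacent, their distances from $w$ either differ by one or are both at least $L$, for otherwise there would be an odd cycle shorter than $2L$. Hence $\|t(x)+t(x')\|\le1$. It follows that

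$$\operatorname{pr}(R_2\ge L)=1,\qquad\operatorname{pr}(\|S_2\|>1)\le\eta.$$

Since $L$ and $1/\eta$ can be made arbitrarily large, no absolute constants make (1) true for these chains. □

## 5. Limit theorems

Extend $S_k$ to real $k\ge0$ by linear interpolation. The first result allows the nonstandard normalizations that arise from slow mixing or heavy tails.

**Theorem 5·1.** *Let $\{x_k\}$ be a stationary chain with the interleaving Markov property. Suppose that $S_n/b_n$ converges in law to $Z$, where $b_n$ is regularly varying with index $H>0$.*

(i) *If $N_n$ are random positive integers with $N_n/n\to1$ in probability, then $S_{N_n}/b_n$ converges in law to $Z$.*

(ii) *If $z^{1/H}\operatorname{pr}(\|Z\|\ge z)\to0$ as $z\to\infty$, then the processes $W_n(s)=S_{ns}/b_n$ are tight in $C([0,1],B)$.*

*Proof.* Fix $\epsilon>0$ and an integer $m\ge1$, and put $l=\lceil n/m\rceil$. Since $b_n/b_l\to m^H$, Theorem 3·1 gives

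$$\limsup_{n\to\infty}\operatorname{pr}(R_l>6\epsilon b_n)\le16\operatorname{pr}(\|Z\|\ge\epsilon m^H).\tag{8}$$

For (i), apply (8) to the blocks $[n-l,n]$ and $[n,n+l]$, and let $m\to\infty$. This shows that $(S_{N_n}-S_n)/b_n\to0$ in probability.

For (ii), cover $[0,n]$ by $m$ consecutive blocks of length $l$. If $|s-s'|\le1/m$, then $ns$ and $ns'$ lie in the same block or in adjacent blocks. Hence

$$\limsup_{n\to\infty}\operatorname{pr}\Big\{\sup_{|s-s'|\le1/m}\|W_n(s)-W_n(s')\|>12\epsilon\Big\}\le16m\operatorname{pr}(\|Z\|\ge\epsilon m^H),$$

which tends to zero as $m\to\infty$. For each fixed $s$, the sequence $W_n(s)$ is tight by hypothesis. The Arzelà–Ascoli criterion completes the proof. □

With the usual normalization the limit can be identified. The next lemma shows that the moment conditions needed for this are automatic. Whether a central limit theorem forces a finite asymptotic variance is discussed by Häggström & Rosenthal (2007). We know no reference for the statement below, and give a proof.

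**Lemma 5·1.** *Let $\{x_k\}$ be stationary, ergodic and reversible with $F\ge0$, and let $t$ be real-valued. Then $S_n/\sqrt n$ is tight if and only if $t$ is square integrable, has mean zero, and $\sum_{k\ge0}\sigma_k^2<\infty$.*

*Proof.* Sufficiency follows from $\operatorname{var}(S_n)\le2n\sum\sigma_k^2$.

Conversely, tightness gives $\lambda>0$ such that $E\{\cos(\lambda S_k/\sqrt n)\}\ge\frac12$ whenever $1\le k\le n$. For fixed $n$, put $\theta=\lambda/\sqrt n$ and

$$g_k(x)=E(e^{i\theta S_k}|x_0=x),\qquad h_k=e^{i\theta t}g_k.$$

Then $g_{k+1}=Fh_k$ and $\|h_k\|_\pi=\|g_k\|_\pi\le1$. Since $I-F\le I-F^2$,

$$\sum_{k=0}^{n-1}\langle h_k,(I-F)h_k\rangle\le\sum_{k=0}^{n-1}(\|g_k\|_\pi^2-\|g_{k+1}\|_\pi^2)\le1.$$

Let $\bar h_n$ be the average of $h_0,\ldots,h_{n-1}$. Convexity and the recursion give

$$\langle\bar h_n,(I-F)\bar h_n\rangle\le\frac1n,\qquad(1-e^{-i\theta t})\bar h_n=(I-F)\bar h_n+\frac{g_n-1}{n}.\tag{9}$$

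Along a subsequence, $\bar h_n$ converges weakly in $L^2$. By the first part of (9), the limit is fixed by $F$, so by ergodicity it is a constant $\kappa$. The choice of $\lambda$ gives $\operatorname{Re}\kappa\ge\frac12$.

Let $\phi$ be a real square integrable function that vanishes outside $\{|t|\le L\}$ for some $L$. On that set, $\sqrt n(1-e^{-i\theta t})\to i\lambda t$ uniformly. Take the inner product of the second part of (9) with $\sqrt n\,\phi$, apply the Cauchy–Schwarz inequality for $I-F$, and pass to the limit. This yields

$$|E_\pi(t\phi)|\le(2/\lambda)\langle\phi,(I-F)\phi\rangle^{1/2}\le(2/\lambda)\|\phi\|_\pi.\tag{10}$$

Taking $\phi=t\,1(|t|\le L)$ and letting $L\to\infty$ shows that $t$ is square integrable. Then (10) extends to all real $\phi\in L^2$, and $\phi=1$ shows that $t$ has mean zero.

Finally take $\phi=\{(1+\epsilon)I-F\}^{-1}t$. Since $\langle\phi,(I-F)\phi\rangle\le\langle t,\phi\rangle$, inequality (10) gives

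$$\sum_{k\ge0}(1+\epsilon)^{-k-1}\sigma_k^2=\langle t,\phi\rangle\le4/\lambda^2.$$

Let $\epsilon\to0$. □

The following theorem extends the invariance principle of Kuelbs (1973) for independent summands.

**Theorem 5·2.** *Let $\{x_k\}$ be a stationary ergodic chain with the interleaving Markov property, and let $t$ take values in $B$. If $S_n/\sqrt n$ is tight, then $S_{ns}/\sqrt n$ $(0\le s\le1)$ converges in law in $C([0,1],B)$ to a Brownian motion, possibly degenerate.*

*Proof.* We use Theorem 1.3 of Kipnis & Varadhan (1986). For a stationary ergodic reversible chain and a real square integrable function with mean zero and finite asymptotic variance, it expresses the partial sums as a square integrable martingale with stationary ergodic increments, plus a remainder that is $o(\sqrt n)$ in $L^2$.

By Lemma 5·1, this applies to $\ell\circ t$ for every continuous linear functional $\ell$. By the martingale central limit theorem, the joint finite-dimensional laws of any finitely many processes $\ell(S_{ns})/\sqrt n$ converge to those of a Brownian motion.

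In particular, the tight sequence $S_n/\sqrt n$ has a single limit law, which is Gaussian. Its norm has a finite second moment by Fernique's theorem. Theorem 5·1(ii), with $H=\frac12$, now gives tightness of the processes. The finite-dimensional laws just found determine the limit. □

## 6. Three examples

Liu et al. (1994) found that their comparison of estimators can fail for a function of both components, and that their comparison of convergence rates can fail with three components. Inequality (1) breaks down at the same two places, and also under reversibility alone.

**Theorem 6·1.** *Let $C>0$. In each of the following settings there are a stationary irreducible chain on a finite set, a real function of mean zero and an integer $n$ such that*

$$\operatorname{pr}\Big(\max_{k\le n}|S_k|>4C\Big)>C\max_{k\le n}\operatorname{pr}(|S_k|>4):$$

(i) *a function of a reversible chain;*

(ii) *a function of both components in data augmentation;*

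(iii) *a function of $x$ alone in the Gibbs sampler that updates $x$, $y$ and $z$ in turn.*

*Proof.* Choose an integer $L>4C+1$, put $M=6L$, and choose $0<\epsilon<\min\{\frac12,1/(MC)\}$. For a small $\eta\in(0,\frac12)$, put

$$p_1=\eta,\qquad p_r=\epsilon^{2^{M-r}}\quad(2\le r\le M),\qquad\rho=p_2\cdots p_M.$$

Adding exponents shows that

$$(p_2\cdots p_r)\,p_r=\epsilon\rho\qquad(2\le r\le M).\tag{11}$$

Each chain moves along a path $w_0,\ldots,w_M$, in which edge $r$ joins $w_{r-1}$ to $w_r$. Its random moves are trials of edges, and a trial of edge $r$ succeeds with probability $p_r$. An excursion from $w_0$ begins with a success at edge 1. Call it *clean* if no edge has two successes during it. We first construct functions $t$ with $t(w_0)=0$ that have two properties:

(a) the sum of $t$ over a clean excursion is at most 3 in absolute value;

(b) during an uninterrupted climb to $w_M$, which takes at most $M$ iterations, the sum reaches at least $L$.

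*Setting* (i). From $w_r$ with $r<M$, try edge $r+1$. Move up on success, and otherwise move down, or stay if $r=0$. From $w_M$ move down. This birth and death chain is reversible. Put $t(w_r)=(-1)^rr$. A clean excursion climbs to some height $h$ and then descends. Its sum is $0$ if $h$ is even and $-1$ if $h$ is odd. The sum over the climb to $w_M$ is $3L$.

*Settings* (ii) *and* (iii). Let $w_0,\ldots,w_M$ be a lattice path from the origin in which each edge increases one coordinate by one. The coordinates increased follow the periodic pattern $x,y$ in (ii), and $x,y,z,x,z,y$ in (iii). Let $\pi$ be supported on the path, with

$$\pi(w_r)/\{\pi(w_{r-1})+\pi(w_r)\}=p_r.$$

An update of a coordinate does nothing unless the state is an endpoint of an edge in that direction. In that case it is a trial of the edge, and it selects the upper endpoint on success and the lower on failure. Adjacent edges have different directions, so after a trial the other edge at the current state, if there is one, is tried next. A clean excursion therefore again climbs to some height and then descends. The function is recorded at the end of each sweep.

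In (ii), put $t=1$ if $x=y\ge1$ and $t=-1$ if $x=y+1$. A clean excursion of height $h$ records $1$ exactly $\lfloor h/2\rfloor$ times, and then records $-1$ exactly $\lceil h/2\rceil$ times. This gives (a) and (b).

In (iii), put $t=(-1)^x$ for $x\ge1$. Passing through a value of $x$ takes one sweep if the two intervening edges are met in the order $y,z$, and two sweeps if they are met in the order $z,y$. Thus an odd value of $x$ is recorded once on the way up and twice on the way down, and an even value twice on the way up and once on the way down. The climb to $w_M$ therefore has sum $L$.

In a clean excursion in (iii), each positive value of $x$ below the largest is recorded three times, and the largest is recorded $m$ times, where $1\le m\le3$. The sum is $-m$ if the largest value is odd and $m-3$ if it is even. This gives (a).

*The estimates.* These are the same in all three settings. In an excursion that is not clean, the first repeated success occurs at an edge $r$ that was climbed in the initial ascent, at its first trial in the descent. By (11), an excursion fails to be clean with probability at most $\eta+M\epsilon\rho$. The stationary probability of each $w_r$ with $r\ge1$ is at most $2\eta$.

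By (a), if $|S_k|>3$ for a given $k\le n$, then the chain is away from $w_0$ at time $0$ or time $k$, or two excursions begin by time $k$, or an excursion that is not clean begins by time $k$. Hence

$$\max_{k\le n}\operatorname{pr}(|S_k|>3)\le4M\eta+n^2\eta^2+n\eta(\eta+M\epsilon\rho).\tag{12}$$

On the other hand, the chain may start at $w_0$, begin its first excursion by time $n-M$, and climb directly to $w_M$. By (b),

$$\operatorname{pr}\Big(\max_{k\le n}|S_k|\ge L\Big)\ge(1-2M\eta)\{1-(1-\eta)^{n-M}\}\rho.\tag{13}$$

As $\eta\to0$, the ratio of the right-hand side of (12) to that of (13) tends to

$$\frac{4M+nM\epsilon\rho}{(n-M)\rho}.$$

This tends to $M\epsilon<1/C$ as $n\to\infty$. Fix $n$ so that it is below $1/C$. Then take $\eta$ so small that the ratio itself is below $1/C$ and $n|E_\pi(t)|\le1$. Centring $t$ now changes each $S_k$ with $k\le n$ by at most one. Since $L-1>4C$, the theorem follows. □

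By the note in § 2, the random scan Gibbs sampler satisfies (3) for any number of components and any function of the state. For the distributions in (ii) and (iii), it is therefore the fixed order of updating that destroys the inequality.
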